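# The Small-Gradient Limit of Adaptive Online Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaisen and Iosifidis gave a controller whose regret against disturbance action controllers (DAC) scales as $(\sum_t\max(\|G_t\|,\|G_t\|^2))^{1/2}$, where $G_t$ are the policy gradients. We determine how far the unsquared term can be reduced on a given system. Consider a known linear system with $\|A\|_{\rm op}<1$, $B\ne0$ and at least two states, under convex Lipschitz costs. Let the DAC parameters lie in a Frobenius ball of radius $\kappa_M$, with memory at least twice the state dimension. If all gradients have norm at most $\epsilon$, the minimax regret over all causal controllers is asymptotic to $\kappa_M\sqrt{2\lambda_\star\epsilon T}$, as $T\to\infty$ and then $\epsilon\to0$. The constant $\lambda_\star$ is the value of a deterministic extremal problem. We compute it from the derivative of the frequency response, within a factor of two in general and exactly for fully actuated systems. The lower bound uses oblivious linear costs and holds for every memory length. The matching controller comes from a compactness argument, and we do not claim that it is efficient.

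**Keywords:** Non-stochastic control; Adaptive regret bounds; Lower bounds.

## 1 Introduction

An adaptive controller should have little regret when the policies it competes with have nearly equal costs. Changing policy still moves the state, however, and the resulting transient can be expensive. This paper finds the part of that expense which no controller can avoid.

### 1.1 Background & Motivation

In Non-stochastic Control (NSC), the controller sees the state $x_t\in\mathbb R^{d_x}$ and picks an action $u_t\in\mathbb R^{d_u}$. A convex $l$-Lipschitz cost $c_t$ is then revealed, the controller pays $c_t(x_t,u_t)$, and

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le w,\qquad \|A\|_{\rm op}\le1-\delta .$$

The policy regret $\mathcal R_T$ compares the total cost with that of the best DAC policy of memory $p$ and norm at most $\kappa_M$. For $\|B\|\le\kappa_B$, the guarantee of Mhaisen and Iosifidis (2023) for `AdaFTRL-C` reads

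$$\mathcal R_T\le4\kappa_M\sqrt{\Big(\frac{lwp\kappa_B}{\delta^2}+\frac12\Big)\sum_{t=1}^T\max\big(\|G_t\|,\|G_t\|^2\big)}. \tag{1}$$

When gradients are small, which is the case adaptivity is meant for, the unsquared norms dominate (1). Their coefficient comes from an upper estimate of the cost of changing policy. The authors attribute the need for these norms to the switching-cost lower bound of Gofer (2014).

That lower bound does not give the right coefficient in control. A controller may steer the state with actions that no DAC policy would take. Small gradients also restrict the costs that the adversary can use. We therefore ask: *on a given system, what is the smallest coefficient of $\sum_t\|G_t\|$ that any controller can guarantee?*

### 1.2 Methodology and Contributions

We study linear costs that have zero policy gradient at every step but still charge for a change of policy. Let $\lambda_\star$ be the largest such charge per unit change. Let $n\le d_x$ be the degree of the minimal polynomial of $A$. For $d_x\ge2$ we prove three results.

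1. **Lower bound (Theorem 1).** For every $p$ and small $\epsilon$, gradients of norm at most $\epsilon$ force regret $\kappa_M\sqrt{(2\lambda_\star\epsilon-3\epsilon^2/\delta)T}$, up to $o(\sqrt T)$. The adversary modulates the above costs by a slowly flipping sign, in a way that makes all controllers equally good on average.

2. **Matching upper bound (Theorem 2).** For $p\ge2n$, the coefficient $2\lambda_\star$ is approached when $\epsilon$ and $T$ are known. Without that knowledge, the leading term is a factor $2\sqrt2$ larger. The proof rests on a dichotomy. Either the disturbances are rich enough for the gradients to reveal the cost of a transient, or they are predictable enough to plan an optimal transition.

3. **A formula (Theorem 3).** For $p\ge2n$, $\lambda_\star$ lies between $\frac12lw\sqrt p\,\Psi$ and $lw\sqrt p\,\Psi$. Here $\Psi$ is the largest component of the derivative of the frequency response that is normal to the response itself.

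Thus the coefficient $lwp\kappa_B/\delta^2$ in (1) can be lowered to $\lambda_\star$ and, up to a universal factor, no further. Among two-state systems with the same margin $\delta$, the optimal coefficient can be of order $\delta^{-2}$, of order $\delta^{-1}$, or bounded (Section 7).

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. A superscript $*$ denotes the adjoint. We write $y=(x,u)$ and split $\theta=(\theta^x,\theta^u)$ accordingly. Standard basis vectors are $\mathbf e_j$, the imaginary unit is $\mathrm i$, and $g_{1:k}=g_1+\dots+g_k$.

## 2 Related Work

Agarwal et al. (2019) obtained $\sqrt T$-type regret for NSC through online learning with memory (Anava et al., 2015). Kumar et al. (2023) proved matching worst-case bounds for an abstract model with memory. Asgari and Neely (2026) found the minimax order for a constrained scalar storage system. Both lower bounds hold random signs fixed over blocks. Our Markov signs are a variant of that device which gives the exact constant.

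For normed switching costs, Gofer (2014) ruled out bounds in terms of quadratic variation alone and gave a bound that adds the total length of the losses. Zhang et al. (2022) derived a potential whose diffusivity increases by the switching price. Qiu et al. (2026) obtained parameter-free bounds with both squared and unsquared gradient norms under time-varying prices. In these models the price is an input, whereas here it is the quantity to be found.

The closest work is that of Xu (2026), who charges each change of policy the *recovery cost* of steering onto the new trajectory. He shows that the resulting switching problem has the same minimax regret as the control problem, up to a system-dependent factor. Our controller also separates learning from steering. We restrict the gradients and identify the system-dependent constant itself, which can be smaller than the recovery cost by an unbounded factor (Section 7). To our knowledge, this constant has not been determined before.

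We borrow three classical tools. These are the orthogonal adversary of Abernethy et al. (2008), Hankel tests for persistency of excitation (Willems et al., 2005), and Kronecker's link between Hankel determinants and linear recurrences.

## 3 Preliminaries

Throughout, $(A,B)$ is known, $B\neq0$, $d_x\ge2$, and actions are unconstrained. The game starts with $x_1=0$ and with $w_t=0$, $u_t=0$ for $t\le0$.

**Policy class.** Let $\bar w_t=(w_{t-1},\dots,w_{t-p})$. A policy $M\in\mathcal M=\{M:\|M\|\le\kappa_M\}$ plays $M\bar w_t$. Its state-action pair is $y_t(M)=y_t(0)+\Phi_tM$, where

$$\Phi_tM=(X_tM,\ M\bar w_t),\qquad X_tM=\sum_{i\ge1}A^{i-1}BM\bar w_{t-i},\qquad X_t^*q=\sum_{i\ge1}B^\top(A^\top)^{i-1}q\,\bar w_{t-i}^\top. \tag{2}$$

These operators are defined on the set $\mathcal W$ of all two-sided sequences $\mathbf w=(w_t)_{t\in\mathbb Z}$ with $\|w_t\|\le w$. This set is compact under coordinatewise convergence.

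**Gradients and policy regret.** Let $\mathcal R_T=\sum_tc_t(y_t)-\min_{M\in\mathcal M}\sum_tc_t(y_t(M))$. The policy gradient is $G_t=\Phi_t^*\theta_t$ with $\theta_t\in\partial c_t(y_t)$. The proof of (1) takes $\theta_t$ at a counterfactual point instead. The two conventions agree for linear costs, so our lower bound applies to both.

An environment is *$\epsilon$-easy* if $\|\Phi_t^*\theta\|\le\epsilon$ for all $t$ and every subgradient $\theta$ of $c_t$ at any point. Define

$$V_T(\epsilon)=\inf_{\text{controllers}}\ \sup_{\epsilon\text{-easy environments}}\mathbb E\,\mathcal R_T .$$

Controllers are causal and may be randomized. Environments are fixed before play.

**Certificates.** Put $\Theta(q,q')=(q-A^\top q',\,-B^\top q')$. Then

$$\langle\Theta(q,q'),(x,u)\rangle=\langle q,x\rangle-\langle q',Ax+Bu\rangle,\qquad \Phi_t^*\Theta(q,q')=X_t^*q-X_{t+1}^*q'. \tag{3}$$

A *certificate* consists of $\mathbf w\in\mathcal W$, a bounded sequence $(q_t)_{t\ge0}$ in $\mathbb R^{d_x}$, and a matrix $Z$ such that

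$$\|\Theta(q_t,q_{t+1})\|\le l\quad\text{and}\quad X_t^*q_t=Z\qquad\text{for all }t\ge0. \tag{4}$$

We define

$$\lambda_\star=\sup\{\|Z\|:(\mathbf w,q,Z)\text{ is a certificate}\}.$$

By (3), the linear costs $\theta_t=\Theta(q_t,q_{t+1})$ have zero policy gradient. Boundedness gives $q_t=\sum_{i\ge0}(A^\top)^i\theta^x_{t+i}$. Hence

$$\|q_t\|\le l/\delta,\qquad \lambda_\star\le lw\sqrt p\,\|B\|_{\rm op}/\delta^2. \tag{5}$$

**Finite-memory coordinates.** The frequency response from $u$ to $y$ is

$$\Gamma(\zeta)=\sum_{i\ge0}\Gamma_i\zeta^i=\begin{bmatrix}H(\zeta)\\ I\end{bmatrix},\qquad H(\zeta)=\zeta(I-\zeta A)^{-1}B.$$

Let $\sum_{k=0}^na_kz^{n-k}$, with $a_0=1$, be the minimal polynomial of $A$, and put $a(\zeta)=\sum_ka_k\zeta^k$. Since $\sum_ka_kA^{n-k}=0$, the product $a(\zeta)\Gamma(\zeta)=\sum_{k=0}^nP_k\zeta^k$ is a polynomial. By stability, $1/a(\zeta)=\sum_{j\ge0}\phi_j\zeta^j$ has absolutely summable coefficients.

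Set $\xi_t=\sum_j\phi_jw_{t-j}$ and $\bar\xi_t=(\xi_{t-1},\dots,\xi_{t-p})$. Suppose the controller chooses vectors $\nu_t$, zero for $t\le0$, and plays $u_t=\sum_ka_k\nu_{t-k}$. Then

$$y_t-y_t(0)=\sum_{k=0}^nP_k\nu_{t-k},\qquad \Phi_tM=\sum_{k=0}^nP_kM\bar\xi_{t-k}. \tag{6}$$

**Excitation.** With $i$ ranging over the coordinates of $\xi$, let

$$h_t=\max_i\ \sigma_{\min}\Big[\big(\xi^{(i)}_{t-1-j-k}\big)_{j,k=0}^n\Big].$$

Both $h_t$ and $\bar\xi_t$ are known before $u_t$ is chosen. All of $X_t,\Phi_t,\xi_t,h_t$ are continuous in $\mathbf w$ and commute with time shifts.

## 4 The Lower Bound

**Theorem 1.** *For every $p\ge1$ and $0<\epsilon\le\delta\lambda_\star/2$,*

$$\liminf_{T\to\infty}\frac{V_T(\epsilon)}{\sqrt T}\ \ge\ \kappa_M\sqrt{2\lambda_\star\epsilon-3\epsilon^2/\delta}.$$

*This holds even if the costs are required to be linear.*

**Discussion.** Theorem 3 shows that $\lambda_\star>0$. Suppose a controller guarantees

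$$\mathcal R_T\le\kappa_M\Big(C_1\sum_t\|G_t\|\Big)^{1/2}+C_2\Big(\sum_t\|G_t\|^2\Big)^{1/2}+o(\sqrt T).$$

Letting $T\to\infty$ and then $\epsilon\to0$ gives $C_1\ge2\lambda_\star$, however large $C_2$ is.

**Proof layout.** We build a random environment from a certificate and check that it is $\epsilon$-easy. We then show that actions do not affect the expected cost, and compute the gain of the best policy in hindsight.

**Proof.** Fix $0<\epsilon'<\epsilon$ and a certificate with $\lambda=\|Z\|>2\epsilon'/\delta$. Define $r\in(0,1)$ and $\beta$ by

$$\frac1{1-r}=\frac{\lambda}{\epsilon'}-\frac1\delta,\qquad \beta=\Big(1+\frac{1-r}{\delta}\Big)^{-1}.$$

Then $\beta(1-r)\lambda=\epsilon'$.

*(i) The environment.* Fix a large $L$ and let $\tau=\lceil\sqrt L\rceil>p$. Use $k=\lfloor T/(L+\tau)\rfloor$ blocks, with zero costs and disturbances in the remaining steps. Index each block by the local time $s=-\tau,\dots,L-1$.

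The disturbances of a block are $Ow_s$, where $\mathbf w$ is the sequence of the certificate. The rotation $O\in SO(d_x)$ is chosen in (iv) and depends only on the signs of earlier blocks.

Independently for each block, draw a Markov chain $\sigma_0,\dots,\sigma_{L-1}\in\{\pm1\}$. It starts uniformly and flips with probability $(1-r)/2$ at each step. The cost is zero for $s<0$. For $s\ge0$ it is $\langle\theta_s,y\rangle$, where

$$\theta_s=\beta\sigma_s\,\Theta(\alpha_sq_s,\ r\alpha_{s+1}q_{s+1}),\qquad\alpha_s=1-r^{L-s}.$$

*(ii) Admissibility.* Since $\alpha_s-r\alpha_{s+1}=1-r$,

$$\theta_s=\beta\sigma_s\big[r\alpha_{s+1}\Theta(q_s,q_{s+1})+(1-r)(q_s,0)\big].$$

Thus $\|\theta_s\|\le l$ by (4) and (5).

For the two-sided sequence $O\mathbf w$, we have $X_s^*q_s=Z_O$, where $Z_O=Z(I_p\otimes O^\top)$ has norm $\lambda$. For $0\le s\le L$, the actual disturbances give the same terms $i\le\tau-p$ in the series (2). Bounding the other terms and using (3),

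$$G_s=\sigma_s\Big(\frac{\epsilon'}{\lambda}Z_O+D_s\Big),\qquad\|D_s\|\le\chi_L:=4lw\sqrt p\,\|B\|_{\rm op}\,\delta^{-2}(1-\delta)^{\tau-p}.$$

The matrices $D_s$ are determined before the block starts. We have $L\chi_L\to0$, so for large $L$ every realization is $\epsilon$-easy.

*(iii) Actions do not matter on average.* Fix the controller's random seed and put $\tilde x_t=x_t-x_t(0)$, so that $\tilde x_{t+1}=A\tilde x_t+Bu_t$. Within a block, (3) gives

$$\langle\theta_s,y_s-y_s(0)\rangle=\beta\alpha_s\sigma_s\langle q_s,\tilde x_s\rangle-\beta\alpha_{s+1}\,r\sigma_s\langle q_{s+1},\tilde x_{s+1}\rangle .$$

The vector $\tilde x_{s+1}$ is determined by the history through $\sigma_s$. Given that history, $\sigma_{s+1}$ has mean $r\sigma_s$. The expectations therefore telescope over $0\le s<L$. The last term vanishes because $\alpha_L=0$, and the first because $\sigma_0$ is independent of $\tilde x_0$. As the costs are linear,

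$$\mathbb E\,\mathcal R_T=\kappa_M\,\mathbb E\Big\|\sum_tG_t\Big\|.$$

*(iv) The benchmark.* Let $Y_j$ be the sum of the signs in block $j$, and let $S_j=(\epsilon'/\lambda)\sum_{i\le j}Y_iZ_{O_i}$. The function $O\mapsto\langle Z_O,S_{j-1}\rangle$ is linear. It has Haar mean zero on the connected group $SO(d_x)$, because $d_x\ge2$. Choose $O_j$ to be one of its zeros. Then $\|S_k\|^2=\epsilon'^2\sum_{j\le k}Y_j^2$.

The block errors $\sum_s\sigma_sD_s$ are martingale differences of norm at most $L\chi_L$. Their sum thus has expected norm at most $L\chi_L\sqrt k$. The $Y_j$ are i.i.d. and bounded, so the law of large numbers gives, uniformly over controllers,

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R_T}{\kappa_M\sqrt T}\ge\frac{\epsilon'\sqrt{\mathbb EY_1^2}-L\chi_L}{\sqrt{L+\tau}}.$$

As $L\to\infty$,

$$\frac{\mathbb EY_1^2}{L}=\frac1L\sum_{s,s'}r^{|s-s'|}\ \longrightarrow\ \frac{1+r}{1-r}=\frac{2\lambda}{\epsilon'}-\frac2\delta-1\ \ge\ \frac{2\lambda}{\epsilon'}-\frac3\delta .$$

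The environment has finitely many realizations, and none depends on the actions. Hence $V_T(\epsilon)$ is at least this average regret. Finally let $\lambda\to\lambda_\star$ and $\epsilon'\to\epsilon$. ∎

## 5 `Steer-C`

To show that Theorem 1 is sharp, we construct a controller that changes policy through planned transitions.

A *plan of size $J$* is a sequence of vectors $\mu_t\in\mathbb R^{d_u}$ and parameter matrices $N_t$, for $t\ge0$. All have norm at most $J$ and vanish for $t\ge J$. Given $\mathbf w\in\mathcal W$ and a matrix $\Delta$ with $\|\Delta\|=1$, extend the plan by $\mu_t=-\Delta\bar\xi_t$ for $t<0$. Its cost is

$$F(\mu,N;\mathbf w,\Delta)=l\sum_{t\ge0}\Big\|\sum_{k=0}^nP_k\mu_{t-k}-\Phi_tN_t\Big\| .$$

Only the terms $t<J+n$ can be nonzero, so $F$ is continuous in $(\mathbf w,\Delta)$.

By (6), $\sum_kP_k\mu_{t-k}$ is the deviation from the new trajectory after the parameter moves by $\Delta$. The part $\Phi_tN_t$ is not charged in $F$, because its linearized cost is only $\langle G_t,N_t\rangle$.

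> **Algorithm 1: `Steer-C`**
>
> **Input:** integers $J,m$ and step sizes $\eta_k$. Set $M_0=M_1=0$.
>
> **Output:** the actions $u_t=\sum_ia_i\nu_{t-i}$.
>
> For each epoch $k=1,2,\dots$, a set $I_k$ of $E=J+m(J+n)+n$ consecutive steps:
>
> 1. Write $M_k-M_{k-1}=d\Delta$ with $d\ge0$ and $\|\Delta\|=1$. Put $W_j=M_{k-1}+(j/m)d\Delta$.
> 2. For $J$ steps, use $\nu_t=M_{k-1}\bar\xi_t$.
> 3. Run phases $j=1,\dots,m$. At the first step $s$ of phase $j$, take the plan of Lemma 2 for $\Delta$ and the past $(w_{s+t})_{t<0}$. Use $\nu_{s+t}=W_j\bar\xi_{s+t}+(d/m)\mu_t$ for $0\le t<J+n$.
> 4. For $n$ steps, use $\nu_t=M_k\bar\xi_t$.
> 5. Set $M_{k+1}=\mathrm{proj}_{\mathcal M}\big(M_k-\eta_k\sum_{t\in I_k}G_t\big)$.
>
> **Override:** from the first step of the epoch at which $h_t>1/J$, use $\nu_t=M_k\bar\xi_t$ until the epoch ends.

**Theorem 2.** *Let $p\ge2n$ and $\gamma>0$. There are $J,m,C$, depending only on $A,B,p,l,w,\gamma$, such that the following hold.*

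*(a) With adaptive step sizes, for every environment and every $T$, `Steer-C` satisfies*

$$\mathcal R_T\le4\kappa_M\sqrt{(\lambda_\star+\gamma)\sum_t\|G_t\|}+C\kappa_M\sqrt{\sum_t\|G_t\|^2}.$$

*(b) For all $\epsilon$ and $T$, a constant step size gives $V_T(\epsilon)\le\kappa_M\sqrt{\big(2(\lambda_\star+\gamma)\epsilon+C\epsilon^2\big)T}$.*

Together with Theorem 1, part (b) gives our main conclusion.

**Corollary 1.** *If $p\ge2n$, then*

$$\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{V_T(\epsilon)}{\sqrt{\epsilon T}}=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{V_T(\epsilon)}{\sqrt{\epsilon T}}=\kappa_M\sqrt{2\lambda_\star}.$$

**Discussion.** Part (a) keeps the leading factor $4$ of (1) and replaces the coefficient of the unsquared norms by $\lambda_\star+\gamma$. We have no explicit bound on $J$ or $C$. The improvement over (1) is therefore guaranteed only for sufficiently small gradients.

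**Proof layout.** By duality, a transition costs at most $\lambda_\star$ when the disturbances are known in advance (Lemma 1). Without excitation, knowing their past is enough (Lemma 2). With excitation, the override completes the transition at a cost controlled by the gradients (Lemma 3). What remains is gradient descent with a switching cost.

**Lemma 1.** *For all $\mathbf w\in\mathcal W$ and $\|\Delta\|=1$, the infimum of $F$ over plans of all sizes is at most $\lambda_\star$.*

**Proof.** Let $e^0_t=-\sum_{k>t}P_k\Delta\bar\xi_{t-k}$, for $t\ge0$, be the deviation under the zero plan. It is the state-action trajectory of the undisturbed system driven by $\sum_ka_k\mu_{t-k}$. For $t<0$ this input equals $-\Delta\bar w_t$, so the state at time $0$ is $-X_0\Delta$. Also $e_t^0=0$ for $t\ge n$. For any certificate $(\mathbf w,q,Z)$, telescoping (3) therefore gives

$$\sum_{t=0}^{n-1}\langle\Theta(q_t,q_{t+1}),e_t^0\rangle=-\langle q_0,X_0\Delta\rangle=-\langle Z,\Delta\rangle. \tag{7}$$

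The infimum of $F$ is $l$ times the $\ell_1$ distance from $e^0$ to the linear subspace generated by finitely supported $(\mu_t,N_t)_{t\ge0}$. By the Hahn–Banach theorem, it equals $\sum_t\langle\theta_t,e^0_t\rangle$ for some sequence with $\|\theta_t\|\le l$ that annihilates this subspace. That is,

$$\Phi_t^*\theta_t=0,\qquad\sum_kP_k^\top\theta_{t+k}=0\qquad(t\ge0).$$

The second identity gives $\sum_i\Gamma_i^\top\theta_{t+i}=\sum_j\phi_j\sum_kP_k^\top\theta_{t+j+k}=0$. With $q_t=\sum_{i\ge0}(A^\top)^i\theta^x_{t+i}$, this says $\theta_t^u=-B^\top q_{t+1}$. Hence $\theta_t=\Theta(q_t,q_{t+1})$.

By (3), the first identity says that $X_t^*q_t$ is a constant matrix $Z$. So $(\mathbf w,q,Z)$ is a certificate, and (7) bounds the infimum by $\|Z\|\le\lambda_\star$. ∎

**Lemma 2.** *For every $\gamma>0$ there is an integer $J$ with the following property. For every past $(w_t)_{t<0}$ and every unit $\Delta$, some plan of size $J$ has $F\le\lambda_\star+\gamma/2$ on all continuations $\mathbf w\in\mathcal W$ that satisfy*

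$$h_t(\mathbf w)\le1/J\qquad\text{for }|t|\le J. \tag{8}$$

**Proof.** Suppose not. Then for each $J$ there are a past and a unit $\Delta^J$ for which every plan of size $J$ is *defeated*: some continuation satisfies (8) and has $F>\lambda_\star+\gamma/2$.

Let $\mathbf w^J$ defeat the zero plan. Along a subsequence, $(\mathbf w^J,\Delta^J)\to(\mathbf w,\Delta)$, and $h_t(\mathbf w)=0$ for all $t$. By Lemma 1, fix a plan with $F<\lambda_\star+\gamma/2$ at $(\mathbf w,\Delta)$.

For large $J$ this plan has size $J$. It is therefore defeated by some $\mathbf v^J$ with the same past as $\mathbf w^J$. Along a further subsequence, $\mathbf v^J\to\mathbf v$. The limit has the same past as $\mathbf w$, and $h_t(\mathbf v)=0$ for all $t$. Auxiliary Lemma 5 gives $\mathbf v=\mathbf w$. By continuity, the fixed plan has $F\ge\lambda_\star+\gamma/2$ at $(\mathbf w,\Delta)$, a contradiction. ∎

Fix this $J$. Let $F_{\max}<\infty$ bound $F$ over all plans of size $J$ and all $(\mathbf w,\Delta)$. Take an integer $m\ge2F_{\max}/\gamma$. Write $\lambda=\lambda_\star+\gamma$ and $g_k=\sum_{t\in I_k}\|G_t\|$.

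**Lemma 3.** *Let $p\ge2n$. There is a constant $K$ such that in every epoch,*

$$\sum_{t\in I_k}\langle\theta_t,y_t-y_t(M_k)\rangle\le(\lambda+Kg_k)\,\|M_k-M_{k-1}\|.$$

**Proof.** It suffices to write $y_t-y_t(M_k)=\Phi_tN'_t+e_t$ with $\|N_t'\|\le Kd$ and $l\sum_{t\in I_k}\|e_t\|\le\lambda d$. Note that the $n$ steps before the epoch use $\nu_t=M_{k-1}\bar\xi_t$.

*Before any override.* By (6), $y_t=y_t(M_{k-1})$ in line 2 and $y_t=y_t(M_k)$ in line 4. At these steps take $e_t=0$, with $\|N_t'\|\le d$.

The $n$ steps before phase $j$ use $W_{j-1}\bar\xi_t=W_j\bar\xi_t-(d/m)\Delta\bar\xi_t$. So during the phase,

$$y_{s+t}-y_{s+t}(W_j)=\frac dm\sum_iP_i\mu_{t-i}.$$

Take $N'_{s+t}=W_j-M_k+(d/m)N_t$, which has norm at most $(1+J)d$. Then $l\|e_{s+t}\|$ is $d/m$ times the corresponding term of $F$.

A phase completed without an override satisfies (8) around its first step, because line 2 supplies $J$ earlier steps. It contributes at most $(d/m)(\lambda_\star+\gamma/2)$. At most one phase is interrupted, and it contributes at most $(d/m)F_{\max}\le d\gamma/2$. The total is at most $\lambda d$.

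*From an override at step $t_0$ onward.* By (6),

$$y_t-y_t(M_k)=\sum_iP_i(\nu_{t-i}-M_k\bar\xi_{t-i}),$$

which vanishes for $t\ge t_0+n$. Each difference in the sum has norm at most $(\xi_{\max}+J)d$, where $\xi_{\max}=w\sqrt p\sum_j|\phi_j|$. For $t_0\le t<t_0+n$, auxiliary Lemma 4 writes the sum as $\Phi_tN'_t$ with

$$\|N_t'\|\le J\sqrt{n+1}\,(\xi_{\max}+J)\,d.$$

So we may take $e_t=0$ at all these steps. ∎

**Proof of Theorem 2.** Complete the last epoch with zero costs and disturbances. Let $M_\star$ be the best policy and put $\hat G_k=\sum_{t\in I_k}G_t$. Convexity, Lemma 3 and $\|M_{k+1}-M_k\|\le\eta_kg_k$ give

$$\mathcal R_T\le\sum_k\langle\hat G_k,M_k-M_\star\rangle+\lambda\sum_k\eta_kg_k+K\sum_k\eta_kg_kg_{k+1}. \tag{9}$$

For nonincreasing step sizes, the gradient descent bound (Zinkevich, 2003) shows that the first sum is at most $2\kappa_M^2/\eta_{\rm last}+\frac12\sum_k\eta_kg_k^2$. For a constant step $\eta$, the first term improves to $\kappa_M^2/(2\eta)$ because $M_1=0$.

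*(b)* Here $g_k\le E\epsilon$ and $\sum_kg_k\le\epsilon T$. So (9) is at most

$$\frac{\kappa_M^2}{2\eta}+\frac{\eta T}2\big(2\lambda\epsilon+(1+2K)E\epsilon^2\big).$$

Optimizing $\eta$ proves the claim.

*(a)* Let $Q_k=\sum_{j\le k}g_j^2$ and $\eta_k=\kappa_M/(\sqrt{\lambda g_{1:k}}+\sqrt{Q_k})$, with no update while $Q_k=0$. Let $\Lambda$ and $Q$ be the final values of $g_{1:k}$ and $Q_k$. We use $\sum_kb_k/\sqrt{b_{1:k}}\le2(\sum_kb_k)^{1/2}$ for $b_k\ge0$ (Auer et al., 2002).

The first sum in (9) is then at most $2\kappa_M\sqrt{\lambda\Lambda}+3\kappa_M\sqrt Q$, and the second term is at most $2\kappa_M\sqrt{\lambda\Lambda}$. For the third,

$$\frac{g_kg_{k+1}}{\sqrt{Q_k}}\le\frac{g_k^2}{\sqrt{Q_k}}+\frac{\sqrt2\,g_{k+1}^2}{\sqrt{Q_{k+1}}}.$$

This is clear if $g_{k+1}\le g_k$. Otherwise it follows from $g_k^2Q_{k+1}\le2g_{k+1}^2Q_k$. The third term is thus at most $5K\kappa_M\sqrt Q$. Since $\Lambda=\sum_t\|G_t\|$ and $Q\le E\sum_t\|G_t\|^2$, part (a) follows. ∎

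## 6 Computing $\lambda_\star$

For $|\zeta|=1$, the columns of $\operatorname{Re}\Gamma(\zeta)$ and $\operatorname{Im}\Gamma(\zeta)$ span the state-action pairs visited in steady state at that frequency. Let $\Pi_\zeta$ be the orthogonal projector onto the complement of this span. Define

$$\psi(\zeta)=\|\Pi_\zeta\Gamma'(\zeta)\|_{\rm op},\qquad\Psi=\sup_{|\zeta|=1}\psi(\zeta).$$

We use the identities

$$H'(\zeta)=(I-\zeta A)^{-2}B,\qquad H(\zeta)-H(\bar\zeta)=(\zeta-\bar\zeta)(I-\zeta A)^{-1}(I-\bar\zeta A)^{-1}B. \tag{10}$$

At $\zeta=\pm1$, write $H=H(\zeta)$. The columns of $\begin{bmatrix}I\\-H^\top\end{bmatrix}(I+HH^\top)^{-1/2}$ are an orthonormal basis of the range of $\Pi_\zeta$. Hence

$$\psi(\pm1)=\big\|(I+HH^\top)^{-1/2}(I\mp A)^{-2}B\big\|_{\rm op}>0. \tag{11}$$

**Theorem 3.** *We have*

$$\max\Big\{\psi(1),\ \psi(-1),\ \frac\Psi2\Big\}\ \le\ \frac{\lambda_\star}{lw\sqrt p}\ \le\ \Psi,$$

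*where the left inequality holds for all $p$ and the right one for $p\ge2n$. If $p\ge2n$ and $B$ has rank $d_x$, then $\lambda_\star=lw\sqrt p\,\max\{\psi(1),\psi(-1)\}$.*

**Proof.** *Left inequality.* Fix $\zeta$ with $\psi(\zeta)>0$. Choose a complex unit vector $\theta=\Pi_\zeta\theta$ such that $v=\zeta\Gamma'(\zeta)^\top\theta$ has norm $\psi(\zeta)$. Take $\theta$ real if $\zeta=\pm1$. Then $\Gamma(\zeta)^\top\theta=\Gamma(\bar\zeta)^\top\theta=0$.

Put $q=(I-\zeta A^\top)^{-1}\theta^x$ and $q_t=l\operatorname{Re}(\zeta^tq)$. Since $\theta^u=-\zeta B^\top q$, we get $\Theta(q_t,q_{t+1})=l\operatorname{Re}(\zeta^t\theta)$, which has norm at most $l$. By (10), $H(\zeta)^\top q=v$.

If $\zeta=\pm1$, take $w_t=w\zeta^t\mathbf e_1$. Then $\bar w_t=w\sqrt p\,\zeta^tb$ for a real unit vector $b$, and (2) gives $X_t^*q_t=lw\sqrt p\,vb^\top$. This is a certificate with $\|Z\|=lw\sqrt p\,\psi(\zeta)$.

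Otherwise take $w_t=w\operatorname{Re}\big(\zeta^t(\mathbf e_1-\mathrm i\mathbf e_2)\big)$. Then $\bar w_t=w\sqrt p\operatorname{Re}(\zeta^tb)$, where $\operatorname{Re}b$ and $\operatorname{Im}b$ are orthonormal. By (2),

$$X_t^*q_t=\tfrac12lw\sqrt p\,\operatorname{Re}\big[v\,\bar b^\top+\zeta^{2t}H(\bar\zeta)^\top q\,b^\top\big].$$

By (10), $H(\bar\zeta)^\top q$ is a multiple of $(\Gamma(\zeta)-\Gamma(\bar\zeta))^\top\theta=0$. So $X_t^*q_t$ is constant, with norm $\frac12lw\sqrt p\,\psi(\zeta)$.

*Right inequality.* Take a certificate with $Z\ne0$. Shift time by amounts tending to infinity and pass to a convergent subsequence, using (5). We may then assume that (4) holds for all $t\in\mathbb Z$. Put $\theta_t=\Theta(q_t,q_{t+1})$ and $\Delta=Z/\|Z\|$. Recall that $\Phi_t^*\theta_t=0$.

If $h_0>0$, Lemma 4 puts each $e^0_t$ in the range of $\Phi_t$, and (7) gives $Z=0$. So $h_0=0$, and by shifting, $h_t=0$ for all $t$. By Lemma 5, $w_t=\sum_{\zeta\in\Omega}\hat w_\zeta\zeta^{-t}$ for a finite set $\Omega$ on the unit circle, with all $\hat w_\zeta\neq0$. Each coordinate involves at most $n$ frequencies.

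For coordinate $i$ and lags $j=1,\dots,p$, the equation $\Phi_t^*\theta_t=0$ reads

$$\sum_{\zeta\in\Omega}\zeta^{j}\,\big(\hat w^{(i)}_\zeta\zeta^{-t}\,\Gamma(\zeta)^\top\theta_t\big)=0 .$$

This is a Vandermonde system with at most $n\le p$ nonzero terms, so each term vanishes. As $\theta_t$ is real, $\Pi_\zeta\theta_t=\theta_t$ for all $\zeta\in\Omega$ and all $t$.

Write $\Delta\bar w_t=\sum_\zeta v_\zeta\zeta^{-t}$. Parseval's identity gives $\sum_\zeta\|v_\zeta\|^2\le pw^2$. Moreover $X_t\Delta=\sum_\zeta H(\zeta)v_\zeta\zeta^{-t}$, so by (10),

$$\sum_{i\ge0}A^iX_{t-i}\Delta=\sum_\zeta\zeta^{1-t}H'(\zeta)v_\zeta.$$

For every $t$ we have $\|Z\|=\langle q_t,X_t\Delta\rangle=\sum_{i\ge0}\langle\theta^x_{t+i},A^iX_t\Delta\rangle$. Average this over $1\le t\le T$ and reindex. The boundary error is $O(1/T)$ because $\sum_ii(1-\delta)^i<\infty$. We obtain

$$\|Z\|=\frac1T\sum_{t=1}^T\theta_t^\top\sum_\zeta\zeta^{1-t}\,\Pi_\zeta\Gamma'(\zeta)v_\zeta+O(1/T).$$

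As $T\to\infty$, Cauchy–Schwarz and Parseval give $\|Z\|\le l\big(\sum_\zeta\psi(\zeta)^2\|v_\zeta\|^2\big)^{1/2}\le lw\sqrt p\,\Psi$.

*Full actuation.* Let $B$ have rank $d_x$ and let $\zeta\ne\pm1$. If $\theta$ is real and $\Gamma(\zeta)^\top\theta=0$, then (10) forces $\theta^x=0$ and hence $\theta=0$. So $\psi(\zeta)=0$, and the two bounds coincide. ∎

## 7 Examples & Conclusion

Let $d_x=2$, $p\ge4$, $\delta\le\frac12$ and $\rho=1-\delta$. Let $U$ be the rotation by $\pi/2$. The coefficient in (1) has order $lwp/\delta^2$ for all four systems below.

| | $A$ | $B$ | $\lambda_\star/(lw\sqrt p)$ |
|---|---|---|---|
| (a) | $\operatorname{diag}(1-\delta,1-2\delta)$ | $(1,1)^\top/\sqrt2$ | of order $\delta^{-2}$ |
| (b) | $\rho I$ | $I$ | exactly $1/(\delta\sqrt{1+\delta^2})$ |
| (c) | $\rho U$ | $\mathbf e_1$ | of order $\delta^{-1}$ |
| (d) | $\rho U$ | $I$ | at most $1$ |

**(a)** The unit vector $(1,-2,0)/\sqrt5$ is orthogonal to $\Gamma(1)$ and gives $\psi(1)\ge1/(2\sqrt{10}\,\delta^2)$. This matches (5). In the worst case, the factor $\delta^{-2}$ in (1) is therefore necessary, and the correct dependence on the memory is $\sqrt p$.

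**(b)** The value follows from (11). Mhaisen and Iosifidis run their experiments on this system, with $\delta=0.1$, $p=10$ and $lw=20$. There $\lambda_\star\approx629$, while the coefficient in (1), with $\kappa_B=\sqrt2$, is about $28{,}300$.

**(c)** For $\zeta=e^{\mathrm i\omega}\neq\pm1$, the range of $\Pi_\zeta$ is spanned by $\theta=(-2\rho\cos\omega,\,1-\rho^2,\,\rho)$. Indeed $\theta^\top\Gamma(z)=\rho(1-2z\cos\omega+z^2)/(1+\rho^2z^2)$. Differentiating gives

$$\psi(\zeta)=\frac{2\rho|\sin\omega|}{|1+\rho^2\zeta^2|\,\|\theta\|}.$$

This is at most $2/\delta$, and has order $1/\delta$ at $\omega=\pi/2$. Since $\psi(\pm1)\le1$, the non-real frequencies cannot be dropped from Theorem 3.

**(d)** Here $\Psi\le1$ by (11) and full actuation. Now take $w_t=wU^t\mathbf e_1$ and $\Delta=[U|\cdots|U^p]/\sqrt{2p}$. The state gap is $\|X_t\Delta\|=w\sqrt{p/2}/\delta$. The recovery cost of Xu (2026) is at least $l$ times this gap, so it exceeds $\lambda_\star$ by a factor of at least $1/(\sqrt2\delta)$.

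**Short memory.** The formula needs some condition on $p$. Take system (d) with $p=1$ and $w_t=w\cos(\pi t/2)\mathbf e_1$. Summing (2) gives $X_tM=C_tM\mathbf e_1$, where $C_t$ is a rotation scaled by $w/(1-\rho^2)$ or by $w\rho/(1-\rho^2)$.

Let $c=lw\rho/(3(1-\rho^2))$ and $q_t=c\,(C_t^\top)^{-1}\mathbf e_1$. Then $\|q_t\|\le l/3$, and (4) holds with $Z=c\,\mathbf e_1\mathbf e_1^\top$. So $\lambda_\star\ge lw/(12\delta)$ for $p=1$, whereas $\lambda_\star\le2lw$ for $p=4$. The larger policy class has the smaller coefficient when $\delta$ is small, because small gradients then restrict the adversary more.

In summary, for $p\ge2n$ the unavoidable cost of changing policy is set by how fast the frequency response turns, and the stability margin alone does not determine it. Two questions remain open: whether an efficient controller attains Theorem 2 with explicit constants, and what the exact limit is for $p<2n$.

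## 8 Auxiliary Lemmas

**Lemma 4.** *Let $p\ge2n$, $h_t>0$ and $t\le s<t+n$. For any vectors $v_0,\dots,v_n\in\mathbb R^{d_u}$ there is $N$ with*

$$\Phi_sN=\sum_kP_kv_k,\qquad\|N\|\le h_t^{-1}\Big(\sum_k\|v_k\|^2\Big)^{1/2}.$$

**Proof.** The rows of $\Xi=[\bar\xi_s|\cdots|\bar\xi_{s-n}]$ are $(\xi^{(i)}_{s-j-k})_{k=0}^n$, for all $i$ and $1\le j\le p$. The Hankel matrices defining $h_t$ consist of the rows with $s-t+1\le j\le s-t+1+n$. These indices lie in $[1,2n]$. Hence $\Xi$ has full column rank, and its pseudoinverse satisfies $\|\Xi^+\|_{\rm op}\le1/h_t$. Take $N=[v_0|\cdots|v_n]\,\Xi^+$. Then $N\bar\xi_{s-k}=v_k$ for each $k$, and (6) applies. ∎

The last lemma is a two-sided form of Kronecker's classical criterion. We include a proof for completeness.

**Lemma 5.** *Let $\mathbf w\in\mathcal W$ have $h_t=0$ for all $t\in\mathbb Z$. Then each coordinate of $w_t$ is a linear combination of at most $n$ sequences $\zeta^{-t}$ with $|\zeta|=1$. Two such disturbance sequences that agree for $t<0$ are equal.*

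**Proof.** Let $(s_t)$ be a coordinate of $\xi$. Put $D_m(t)=\det(s_{t+j+k})_{j,k=0}^{m-1}$, with $D_0=1$. By assumption $D_{n+1}\equiv0$. Let $m\le n$ be minimal with $D_{m+1}\equiv0$. If $m=0$, then $s\equiv0$. Otherwise the Desnanot–Jacobi identity gives

$$D_m(t-1)D_m(t+1)-D_m(t)^2=D_{m+1}(t-1)D_{m-1}(t+1)=0.$$

Since $D_m$ is nonzero somewhere, it is nonzero everywhere.

Consider the vectors $(s_t,\dots,s_{t+m})$. Any $m$ consecutive ones are independent, and any $m+1$ consecutive ones are dependent. They therefore all lie in one hyperplane, so $s$ satisfies a nontrivial linear recurrence of order at most $n$.

A solution of such a recurrence that is bounded on $\mathbb Z$ is a combination of at most $n$ unimodular exponentials. The same then holds for the corresponding coordinate of $w_t=\sum_ka_k\xi_{t-k}$. Finally, a finite combination of distinct exponentials that vanishes for all $t<0$ is zero, by the Vandermonde determinant. ∎

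## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. ICML, 2019.
- O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
- K. Asgari and M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
- P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. Journal of Computer and System Sciences, 2002.
- E. Gofer. Higher-order regret bounds with switching costs. COLT, 2014.
- R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
- N. Mhaisen and G. Iosifidis. Adaptive online non-stochastic control. arXiv:2310.02261, 2023.
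- H. Qiu, A. Jacobsen, E. Esposito and M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
- J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. Systems & Control Letters, 2005.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
- Z. Zhang, A. Cutkosky and I. Ch. Paschalidis. Optimal comparator adaptive online learning with switching cost. arXiv:2205.06846, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
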